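\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Characterizing Uniqueness in Microservice Networks with Differential Retries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential retries (\textit{DiffTry}) protect valuable requests in an overloaded microservice network by giving each class its own retry budget. In the fluid model of Lavi, Tavori, Levy and Bremler-Barr, the traffic rates solve a nonlinear equation set. For networks with cycles, they gave two sufficient conditions for a unique solution and left the general case open, with numerical evidence that uniqueness always holds.

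We show that it does not, and determine exactly which routing matrices guarantee it. The solution is unique for all arrival rates, capacities and per-node budgets if and only if finitely many explicit determinants are nonnegative. For two classes this criterion reduces to linear programming, and it remains necessary when any one pair of distinct budgets is fixed throughout the network. For three or more classes, deciding it is coNP-complete.

For any number $P$ of classes, we deduce uniqueness under class-independent routing (previously $P\le2$), and under routing with row sums at most $1/2$ (previously below $1/(P-1)$ for $P\ge3$). The constant $1/2$ is optimal for every $P\ge2$. We also give an explicit network of two services, with budgets $(5,1)$, that has at least three solutions.
\end{abstract}

\section{Introduction}

An overloaded microservice has to reject some of its requests, and its operator would like to choose which. Lavi, Tavori, Levy and Bremler-Barr~\cite{difftry} proposed making this choice through retries. Under their mechanism, \textit{DiffTry}, all attempts at a service face the same rejection probability, but important requests are allowed more attempts.

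Across a network, these local decisions interact. The rejections at one service change the traffic mix at the next, and along a cycle the change returns to its origin. The rates are therefore described by a fixed-point equation. If it has several solutions, then the offered load and the configuration do not determine the predicted rejection rates, or even which services are overloaded.

\subsection{The Uniqueness Question}

Let $P$ be the number of classes and $F$ the routing matrix. Uniqueness is immediate on acyclic networks. For general networks in the fluid model, Theorem~2 of~\cite{difftry} asserts it under either of two conditions:
\begin{enumerate}
\item[(C1)] $\|F\|_\infty<1/(P-1)$.
\item[(C2)] All classes are routed alike, and $P\le2$.
\end{enumerate}
The remaining cases are left open there. About $60$ million numerical trials produced no second solution, and this is offered as evidence of universal uniqueness.

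Condition (C1) has two readings. The discussion in~\cite{difftry} treats it as a bound on the row sums of $F$, that is, on the probability that a served job stays in the network. The contraction argument given there multiplies row vectors by $F$, and so needs a bound on the column sums. We find the exact threshold under both readings. In particular, the row-sum reading is false for $P=2$.

\subsection{Main Contributions: Criterion and Consequences}

We work with open networks in the fluid model (Sec.~\ref{sec:model}). Call $F$ \emph{safe} if the solution is unique for all arrival rates, capacities and per-node retry budgets. Both (C1) and (C2) are conditions for safety.

We first study one service (Sec.~\ref{sec:single}). Its response to a change of input is an average of finitely many matrices, which depend neither on the budgets nor on the capacity. In Sec.~\ref{sec:network} this leads to the following results.
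\begin{enumerate}
\item \textbf{An exact criterion.} For every $P$, the matrix $F$ is safe if and only if finitely many explicit determinants are nonnegative. Otherwise, for suitable budgets, there are at least three solutions on an open set of arrival rates and capacities (Thm.~\ref{thm:exact}).
\item \textbf{Conditions that do not degrade with $P$.} A linear condition on pairs of classes implies safety (Thm.~\ref{thm:pair}). It removes the restriction $P\le2$ from (C2), with a convergence rate that depends only on the routing.
\item \textbf{Two classes.} For $P=2$, safety can be decided by linear programming. If it fails, then \emph{every} pair of distinct network-wide budgets gives several solutions for some arrival rates and capacities (Thm.~\ref{thm:two}).
\item \textbf{Sharp thresholds.} For $P\ge2$, row sums at most $1/2$ imply safety, as do column sums at most $1/(P-1)$. Neither constant can be increased (Cor.~\ref{cor:sharp}).
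\item \textbf{Complexity.} For each fixed $P\ge3$, deciding safety is coNP-complete (Thm.~\ref{thm:hard}).
\end{enumerate}
Sec.~\ref{sec:example} gives a counterexample to uniqueness that can be checked by hand, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The closest work is~\cite{difftry}. We take from it the model, the fixed-point formulation, and the dominance order used at the end of the proof of Thm.~\ref{thm:two}.

For one class, the equations are the overloaded traffic equations of Goodman and Massey~\cite{gm}, which Chen and Mandelbaum~\cite{cm} related to linear complementarity. Fleuren et al.~\cite{fleuren} characterize uniqueness in that case. For a variant with overflow routing, they give a sufficient condition in terms of spectral radii of mixed routing matrices.

With several classes and equal budgets, a service thins all classes in the same proportion. Khanin et al.~\cite{khanin} proved uniqueness of steady flows in FIFO reentrant lines with constant service requirements, and found multiple steady flows when the requirements differ. Antunes et al.~\cite[Prop.~1 and Thm.~2]{antunes} proved uniqueness for arbitrary class-dependent Markov routing, provided that each node admits a common fraction of all classes and admits everything unless it is at capacity. This covers equal budgets. In our examples all jobs need the same amount of service, so unequal budgets are what makes several solutions possible.

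Several of our tools are classical. Determinant signs characterize uniqueness in linear complementarity~\cite{stw} and regularity of interval matrices~\cite{rohn}, and the P-matrix test is coNP-complete~\cite{coxson}. Lemma~\ref{lem:norm} uses the decomposition behind Dobrushin's ergodicity coefficient~\cite{dobrushin}. The equivalence of (c) and (d) in Thm.~\ref{thm:two} is a non-strict form of a known criterion for common linear copositive Lyapunov functions~\cite{knorn,fv}. We prove the direction we need by Howard's policy improvement~\cite{howard}.

\section{\textit{DiffTry}: Network Model}\label{sec:model}

There are $N$ services (nodes) and $P$ classes. Vectors are row vectors. We write $[P]=\{1,\dots,P\}$, $\Sigma x$ for the sum of the coordinates of $x$, $\circ$ for the coordinatewise product, and $\rho$ for the spectral radius. The unit vectors of $\mathbb R^P$ are $e_1,\dots,e_P$, and $e_0=0$. The indicator vector of a set $H$ is $\one_H$.

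Class $p$ enters node $i$ from outside at rate $\gamma_i^{(p)}\ge0$. After service at $i$ it moves to $j$ with probability $f_{i,j}^{(p)}$. The network is \emph{open}: each $F^{(p)}=(f^{(p)}_{i,j})$ is substochastic with $\rho(F^{(p)})<1$. The $NP\times NP$ routing matrix $F$ has entry $f_{i,j}^{(p)}$ in position $((i,p),(j,p))$, and zeros between different classes.

Node $i$ has capacity $\mu_i>0$ and integer retry budgets $k_i^{(p)}\ge0$, so class $p$ gets $a_i^{(p)}=k_i^{(p)}+1$ attempts. Given input rates $x\in\mathbb R_{\ge0}^P$, the per-attempt rejection probability $\bar s$ is $0$ if $\Sigma x\le\mu_i$. Otherwise it is the unique root in $(0,1)$ of
\begin{equation}\label{eq:node}
\sum_{p}x_p\bigl(1-\bar s^{\,a_i^{(p)}}\bigr)=\mu_i .
\end{equation}
Class $p$ eventually succeeds with probability $S_i^{(p)}(x)=1-\bar s^{\,a_i^{(p)}}$, and the output is $\varphi_i(x)=x\circ S_i(x)$. Thus $\Sigma\varphi_i(x)=\min(\Sigma x,\mu_i)$.

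Let $\varphi$ apply $\varphi_i$ to the block $\lambda_i$ of $\lambda\in\mathbb R^{NP}_{\ge0}$, for each $i$. A \emph{solution} is a nonnegative vector with
\begin{equation}\label{eq:fix}
\lambda=T(\lambda):=\gamma+\varphi(\lambda)F .
\end{equation}
The map $T$ takes values in a box $[0,M]^{NP}$, and it is continuous by Lemma~\ref{lem:secant} below. Hence a solution exists by Brouwer's theorem. \emph{The iteration} means $\lambda(t+1)=T(\lambda(t))$.

\begin{definition}[Safe routing]
$F$ is \emph{safe} if Eq.~\eqref{eq:fix} has exactly one solution for every choice of $\gamma$, $\mu$ and $k$.
\end{definition}

Our examples use self-loops for brevity. A loop at $i$ can be replaced by a detour through a new node of capacity above $\mu_i$. That node never rejects, so the solutions correspond.

\section{Analysis of a Single Service}\label{sec:single}

In this section we fix one node and omit its index.

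\subsection{Response to a Change of Input}

For $d\in[0,1]^P$ and $w\in\mathbb R^P_{\ge0}$ with $\Sigma w\le1$, define the $P\times P$ matrix $J(d,w)=\diag(d)-d^{\top}w$. That is,
\[
\delta\,J(d,w)=d\circ\delta-\Sigma(d\circ\delta)\,w .
\]
Here a fraction $d_p$ of the extra class-$p$ input is admitted, and it displaces other traffic according to $w$.

\begin{lemma}[Exact linearization]\label{lem:secant}
For all $x,x'\in\mathbb R^P_{\ge0}$,
\begin{equation}\label{eq:secant}
\varphi(x')-\varphi(x)=(x'-x)\,J(d,w)
\end{equation}
for a pair $(d,w)$ of one of two types:
\begin{enumerate}
\item[(A)] $d=\one$ and $\Sigma w<1$;
\item[(B)] $d\in[0,1)^P$ and $\Sigma w=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry assume $\bar s(x)\le\bar s(x')$, and put $\delta=x'-x$. If $\bar s(x')=0$, take $d=\one$ and $w=0$. Now let $\bar s(x')>0$, so that $\Sigma\varphi(x')=\mu$.

\textit{Case $\Sigma x<\mu$.} The left side of \eqref{eq:secant} is $\delta-z$, where $z=x'-\varphi(x')\ge0$. Since $0<\Sigma z=\Sigma x'-\mu<\Sigma\delta$, the pair $d=\one$, $w=z/\Sigma\delta$ works and has type (A).

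\textit{Case $\Sigma x\ge\mu$.} Put $d=S(x')\in[0,1)^P$ and $z=x\circ(S(x)-S(x'))\ge0$. The left side of \eqref{eq:secant} is $d\circ\delta-z$. Both outputs sum to $\mu$, so $\Sigma z=\Sigma(d\circ\delta)$. Take $w=z/\Sigma z$, or any probability vector if $z=0$. This pair has type (B).
\end{proof}

\subsection{Modes of a Service}

\begin{definition}[Modes]
The \emph{open mode} is the identity matrix. A \emph{saturated mode} is a matrix $J(\one_H,e_m)$, given by a \emph{marginal class} $m\in[P]$ and a set $H\subseteq[P]\setminus\{m\}$ of \emph{protected classes}.
\end{definition}

A saturated mode describes strict priorities. Extra input of a protected class is served in full, at the expense of the marginal class, and other extra input has no effect. Adding $m$ to $H$ would not change the matrix. More generally, $J(d,e_m)$ does not depend on $d_m$.

We \emph{round} a pair $(d,w)$ by making the following independent random choices. Let $\hat d_p$ be $1$ with probability $d_p$, and $0$ otherwise. Let $\hat w$ be $e_m$ with probability $w_m$ for $m\in[P]$, and $e_0$ with probability $1-\Sigma w$. Then
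\begin{equation}\label{eq:mean}
J(d,w)=\mathbb E\,J(\hat d,\hat w).
\end{equation}
For types (A) and (B), the matrix $J(\hat d,\hat w)$ is always a mode. With positive probability it equals $I$ for type (A), and $0$ for type (B).

\subsection{A Norm That a Service Does Not Expand}

Write $x=x^+-x^-$ for the decomposition into positive and negative parts, and consider the norm
\[
\|x\|_*=\max_{H\subseteq[P]}\Bigl|\sum_{p\in H}x_p\Bigr|=\max(\Sigma x^+,\Sigma x^-).
\]
It replaces the $\ell_\infty$ Lipschitz constant $P-1$ of~\cite{difftry} by $1$.

\begin{lemma}\label{lem:norm}
The unit ball of $\|\cdot\|_*$ is the convex hull of the vectors $e_p-e_q$, $0\le p,q\le P$. Moreover, $\|xJ(d,w)\|_*\le\|x\|_*$ for every $x$ and every matrix $J(d,w)$.
\end{lemma}

\begin{proof}
These vectors lie in the unit ball. If $\|x\|_*\le1$, extend $x^+$ and $x^-$ to probability vectors $\alpha$ and $\alpha'$ on $\{0,\dots,P\}$. Then $x=\sum_{p,q}\alpha_p\alpha'_q(e_p-e_q)$.

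For the second claim, by \eqref{eq:mean} it suffices to treat $J=J(\one_H,e_m)$ with $H\subseteq[P]$ and $0\le m\le P$. Let $\pi(p)=p$ for $p\in H$, and $\pi(p)=m$ for all other $p\in\{0,\dots,P\}$. Then $e_pJ=e_{\pi(p)}-e_m$, so $(e_p-e_q)J=e_{\pi(p)}-e_{\pi(q)}$. Hence $J$ maps the unit ball into itself.
\end{proof}

\section{Analysis of a General Network}\label{sec:network}

For a block-diagonal matrix $J$ with one $P\times P$ block $J_i$ per node, put
\[
\Delta(J)=\det(I-JF).
\]
We call $J$ a \emph{pattern} if every block is a mode. There are finitely many patterns.

We will use an elementary fact about a real matrix $B$:
\begin{equation}\label{eq:sign}
\begin{aligned}
\rho(B)<1&\ \Longrightarrow\ \det(I-B)>0,\\
\rho(B)\le1&\ \Longrightarrow\ \det(I-B)\ge0 .
\end{aligned}
\end{equation}
Indeed, $\det(I-tB)$ equals $1$ at $t=0$ and cannot vanish while $0\le t\rho(B)<1$.

\subsection{An Exact Criterion for Uniqueness}

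\begin{theorem}[Necessary and sufficient condition]\label{thm:exact}
For any number of classes, $F$ is safe if and only if
\begin{equation}\label{eq:crit}
\Delta(J)\ge0\qquad\text{for every pattern }J .
\end{equation}
If \eqref{eq:crit} fails, then for some per-node budgets Eq.~\eqref{eq:fix} has at least three solutions for all $(\gamma,\mu)$ in a nonempty open set.
\end{theorem}

The criterion has a probabilistic reading. Let node $i$, if saturated, have marginal class $m_i$ and protected set $H_i$. Define $N\times NP$ matrices $U$ and $E$ whose $i$-th rows are $\one_{H_i}$ and $e_{m_i}$, placed in block $i$. Their rows at open nodes are zero. Then $J=D-U^\top E$, where $D$ is diagonal, with entry $1$ at $(i,p)$ if $i$ is open or protects $p$, and $0$ otherwise. The matrix determinant lemma gives
\begin{equation}\label{eq:inter}
\begin{gathered}
\Delta(J)=\det(I-DF)\,\det(I+A),\\
A=EF(I-DF)^{-1}U^\top .
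\end{gathered}
\end{equation}
The first factor is positive by \eqref{eq:sign}, since $0\le DF\le F$. So \eqref{eq:crit} says that $\det(I+A)\ge0$ for every pattern.

By the Neumann series, $A_{i,j}=0$ unless $i$ and $j$ are saturated and $m_i\in H_j$. In that case $A_{i,j}$ is the expected number of visits to $j$ by a class-$m_i$ job leaving $i$, before the job next reaches a saturated node that does not protect it. Thus $A$ measures how much load is removed from $j$ when $i$ sheds one unit.

For necessity, we need to turn a negative determinant into additional solutions.

\begin{lemma}\label{lem:three}
Fix the budgets, a vector $\gamma>0$, and numbers $s_i\in[0,1)$. Put $S_i^{(p)}=1-s_i^{a_i^{(p)}}$ and $\lambda=\gamma(I-\diag(S)F)^{-1}$, so that
\begin{equation}\label{eq:bounds}
\gamma\le\lambda\le\gamma(I-F)^{-1}.
\end{equation}
Let $J_i=I$ if $s_i=0$. Otherwise let $J_i=J(S_i,w_i)$, where $w_i$ is the probability vector with
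\begin{equation}\label{eq:weights}
w_{i,p}\ \propto\ \lambda_i^{(p)}a_i^{(p)}s_i^{a_i^{(p)}} .
\end{equation}
If $\Delta(J)<0$, then with these budgets there are at least three solutions on a nonempty open set of arrival rates and capacities.
\end{lemma}

\begin{proof}
Set $\mu_i=\Sigma(\lambda_i\circ S_i)$ if $s_i>0$, and $\mu_i=\Sigma\lambda_i+1$ otherwise. Then $\lambda$ is a solution with rejection probabilities $s_i$. Implicit differentiation of \eqref{eq:node} shows that the derivative of $\varphi_i$ at $\lambda_i$ is $\delta\mapsto\delta J_i$.

Define $\Phi(x)=x-\varphi(x^+)F$ on all of $\mathbb R^{NP}$. It is Lipschitz by Lemma~\ref{lem:secant}. It is smooth outside the closed set $Z$ on which some coordinate vanishes or $\Sigma x_i^+=\mu_i$ for some $i$. The set $Z$ lies in finitely many hyperplanes, so $\Phi(Z)$ has measure zero.

We have $\lambda\notin Z$ and $\Phi(\lambda)=\gamma$, and the Jacobian determinant at $\lambda$ is $\Delta(J)<0$. By the inverse function theorem, every $\gamma'$ near $\gamma$ has a preimage with negative Jacobian determinant. By Sard's theorem we can choose such a $\gamma'>0$ outside $\Phi(Z)$ that is also a regular value.

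Since $\Phi(x)-x$ is bounded, $\Phi$ has Brouwer degree $1$ over $\gamma'$ on a large ball (see, e.g.,~\cite{deimling}). The preimages of $\gamma'$ are isolated and form a compact set, so they are finitely many, and the signs of their Jacobian determinants sum to $1$. One sign is negative, so at least two are positive.

Each preimage satisfies $x\ge\gamma'>0$ and is therefore a solution for $(\gamma',\mu)$. By the implicit function theorem, these three solutions persist under small changes of $(\gamma',\mu)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
\textit{Averaging the determinant.} Let $J$ have blocks $J(d_i,w_i)$, and let $F_i$ consist of the $P$ rows of $F$ that belong to node $i$. Row $(i,p)$ of $JF$ is $d_{i,p}(e_p-w_i)F_i$. The scalar $d_{i,p}$ occurs in this row only, so $\Delta$ is affine in it.

As a function of the vector $w_i$, the matrix $I-JF$ has the form $B+g^\top(w_iF_i)$, where $B$ and the vector $g$ are fixed. Its determinant is $\det B+w_iF_i\operatorname{adj}(B)g^\top$, which is affine in $w_i$. Therefore, if $\hat J$ is obtained by rounding all nodes independently,
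\begin{equation}\label{eq:avg}
\Delta(J)=\mathbb E\,\Delta(\hat J).
\end{equation}

\textit{Sufficiency.} Assume \eqref{eq:crit}, and let $\delta$ be the difference of two solutions. Lemma~\ref{lem:secant} gives $\delta=\delta JF$, where every block of $J$ has type (A) or (B). Then $\hat J$ is always a pattern, so $\Delta(\hat J)\ge0$.

With positive probability, every block of $\hat J$ is $I$ or $0$. On that event $0\le\hat JF\le F$, so $\Delta(\hat J)>0$ by \eqref{eq:sign}. Now \eqref{eq:avg} gives $\Delta(J)>0$, and hence $\delta=0$.

\textit{Necessity.} Let $J^*$ be a pattern with $\Delta(J^*)<0$. We apply Lemma~\ref{lem:three} with $\gamma=\one$ and a large integer $n$. At open nodes take $s_i=0$ and any budgets. At a saturated node take $s_i=\exp(-1/n)$ and
\[
a_i^{(p)}=\begin{cases}n^2,&p\in H_i,\\ n,&p=m_i,\\ 1,&\text{otherwise.}\end{cases}
\]
As $n\to\infty$, $S_i^{(p)}$ tends to $1$, $1-\exp(-1)$ and $0$ in these three cases. The factor $a_i^{(p)}s_i^{a_i^{(p)}}$ tends to $0$, $\infty$ and $1$, respectively.

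By \eqref{eq:bounds}, the rates stay between positive constants, so \eqref{eq:weights} gives $w_i\to e_{m_i}$. Since $J(d,e_m)$ does not depend on $d_m$, the matrix $J$ of Lemma~\ref{lem:three} tends to $J^*$. Thus $\Delta(J)<0$ for large $n$, and the lemma applies.
\end{proof}

\subsection{A Linear Condition for Any Number of Classes}

\begin{theorem}[Pairwise condition]\label{thm:pair}
Suppose that there are weights $v_1,\dots,v_N>0$ and $\beta\le1$ with
\begin{equation}\label{eq:pair}
\sum_j\max\bigl(f_{i,j}^{(p)},f_{i,j}^{(q)}\bigr)v_j\le\beta v_i
\quad\text{for all }i,p,q .
\end{equation}
Then $F$ is safe. If $\beta<1$, then $T$ is a contraction with factor $\beta$ in the norm $\|\delta\|=\sum_iv_i\|\delta_i\|_*$.
\end{theorem}

Classes are compared only two at a time, so no factor depending on $P$ appears. With $v=\one$ and $\beta=1$, the condition reads
\[
\sum_j\bigl(f_{i,j}^{(q)}-f_{i,j}^{(p)}\bigr)^+\le1-\sum_jf_{i,j}^{(p)} .
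\]
In words, the routing of class $q$ may exceed that of class $p$ by as much as the exit probability of class $p$.

\begin{proof}
We claim that $\|\delta F\|\le\beta\|\delta\|$. By Lemma~\ref{lem:norm} and the triangle inequality, it suffices to take $\delta$ supported on one node $i$, with $\delta_i=e_p-e_q$ and $p\ne q$. Put $f^{(0)}_{i,j}=0$. Block $j$ of $\delta F$ is $f_{i,j}^{(p)}e_p-f_{i,j}^{(q)}e_q$, whose norm is $\max(f_{i,j}^{(p)},f_{i,j}^{(q)})$. The claim now follows from \eqref{eq:pair}.

By Lemma~\ref{lem:norm}, $\|\delta JF\|\le\beta\|\delta\|$ whenever all blocks of $J$ have the form $J(d,w)$. For patterns this gives $\rho(JF)\le1$, so $F$ is safe by \eqref{eq:sign} and Thm.~\ref{thm:exact}. For the matrices of Lemma~\ref{lem:secant} it gives $\|T(\lambda)-T(\lambda')\|\le\beta\|\lambda-\lambda'\|$.
\end{proof}

\begin{corollary}[Class-independent routing]\label{cor:indep}
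Let $\bar F$ be the entrywise maximum of $F^{(1)},\dots,F^{(P)}$, and suppose that $\rho(\bar F)<1$. This holds for class-independent routing with any $P$. Then $F$ is safe. Moreover, with $v^\top=(I-\bar F)^{-1}\one^\top$, the iteration approaches the solution $\lambda^*$ at the rate
\[
\|\lambda(t)-\lambda^*\|\le\Bigl(1-\frac1{\max_iv_i}\Bigr)^{t}\|\lambda(0)-\lambda^*\| .
\]
\end{corollary}

\begin{proof}
We have $v\ge\one$ and $(\bar Fv^\top)_i=v_i-1$. So \eqref{eq:pair} holds with $\beta=1-1/\max_iv_i$.
\end{proof}

Under class-independent routing, $v_i$ is the mean number of service visits of a job that starts at $i$ and is never rejected.

\begin{remark}[Finite buffers]
The contraction statement does not need the fluid equation \eqref{eq:node}. Suppose only that the output is $x_p(1-\bar s(x)^{a^{(p)}})$ and that the total output is a nondecreasing function of $\bar s$, as in the finite-buffer $M/M/1$ model. With $d$ and $z$ as in the last case of Lemma~\ref{lem:secant}, we get $\Sigma z\le\Sigma(d\circ\delta)$. Hence \eqref{eq:secant} holds with $w=z/\Sigma(d\circ\delta)$, or $w=0$ if $z=0$, and Lemma~\ref{lem:norm} applies.
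\end{remark}

\subsection{Two Classes with Fixed Budgets}

The necessity proof above uses large budgets that vary between nodes. For two classes, any distinct pair of budgets is enough.

For $\sigma:[N]\to\{1,2\}$, let $F_\sigma$ be the $N\times N$ matrix with entries $f_{i,j}^{(\sigma(j))}$. The \emph{service graph} has an edge $i\to j$ if $f_{i,j}^{(p)}>0$ for some $p$.

\begin{theorem}[Two classes]\label{thm:two}
Let $P=2$, and fix any budgets $k^{(1)}\ne k^{(2)}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is safe.
\item[(b)] With the budgets $(k^{(1)},k^{(2)})$ at every node, the solution is unique for all $\gamma$ and $\mu$.
\item[(c)] $\rho(F_\sigma)\le1$ for every $\sigma$.
\item[(d)] Each strongly connected component $C$ of the service graph admits weights $u_i\ge1$, $i\in C$, with
\[
\sum_{i\in C}u_if_{i,j}^{(p)}\le u_j\qquad(j\in C,\ p=1,2).
\]
\end{enumerate}
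If they hold, the iteration converges from every nonnegative start, for all $\gamma,\mu,k$. If they fail, the fixed budgets give at least three solutions on a nonempty open set of $(\gamma,\mu)$.
\end{theorem}

Condition (d) is a linear program with $N$ variables. For rational $F$ it can be tested in polynomial time.

\begin{proof}
Clearly (a) implies (b). We may assume that $\ell=k^{(1)}-k^{(2)}>0$.

\textit{If (c) fails, some pattern is negative.} Let $\rho(F_\sigma)>1$. For $t\in[0,1]$, let $J(t)$ have blocks $J(\one,te_{3-\sigma(i)})$. Changing the sign of all class-2 coordinates leaves $F$ unchanged and turns $J(t)$ into a nonnegative matrix $\tilde J(t)$.

Block $i$ of $\tilde J(1)$ is $e_{\sigma(i)}^\top(1,1)$. So $\tilde J(1)=K^\top B$, where the $i$-th rows of the $N\times2N$ matrices $K$ and $B$ are $e_{\sigma(i)}$ and $(1,1)$, placed in block $i$. Since $BFK^\top=F_\sigma$, we get $\rho(\tilde J(1)F)=\rho(F_\sigma)>1$. On the other hand, $\rho(\tilde J(0)F)=\rho(F)<1$.

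By continuity, $\rho(\tilde J(t)F)=1$ for some $t\in(0,1)$. By the Perron--Frobenius theorem $1$ is then an eigenvalue, so $\Delta(J(t))=0$. Rounding $J(t)$ gives the identity with probability $(1-t)^N>0$, and $\Delta(I)>0$. By \eqref{eq:avg}, some other outcome $J^*$ has $\Delta(J^*)<0$. Each block of $J^*$ is $I$, $J(\one,e_1)$ or $J(\one,e_2)$.

\textit{Realizing this pattern with the fixed budgets.} In Lemma~\ref{lem:three} take $\gamma_i=(1,\varepsilon^2)$ at all nodes. According as $J_i^*$ is $I$, $J(\one,e_1)$ or $J(\one,e_2)$, set $s_i^{\ell}$ equal to $0$, $\varepsilon$ or $\varepsilon^3$.

Let $\varepsilon\to0$. Then $S_i\to\one$. As $F$ does not mix classes, \eqref{eq:bounds} gives $\lambda_i^{(1)}=\Theta(1)$ and $\lambda_i^{(2)}=\Theta(\varepsilon^2)$. At a node with $s_i>0$, Eq.~\eqref{eq:weights} gives
\[
w_{i,1}/w_{i,2}=\Theta\bigl(s_i^{\ell}\varepsilon^{-2}\bigr).
\]
So $w_i\to e_1$ if $s_i^\ell=\varepsilon$, and $w_i\to e_2$ if $s_i^\ell=\varepsilon^3$. Hence $J\to J^*$, and Lemma~\ref{lem:three} applies for small $\varepsilon$. This proves that (b) implies (c), and also the last sentence of the theorem.

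\textit{(c) implies (d).} Restrict all matrices to $C$, which preserves (c). Fix $t\in(0,1)$ and put $u^\sigma=\one(I-tF_\sigma)^{-1}$. Choose $\sigma$ to maximize $\Sigma u^\sigma$, and write $u=u^\sigma$, so that $u=\one+tuF_\sigma$.

Suppose that $1+t(uF^{(p)})_j>u_j$ for some $j$ and $p$. Change $\sigma(j)$ to $p$, obtaining $\sigma'$. Then $g=\one+tuF_{\sigma'}-u$ is nonnegative and nonzero, and
\[
u^{\sigma'}-u=g(I-tF_{\sigma'})^{-1}\ge g .
\]
This contradicts the choice of $\sigma$. Thus $tuF^{(p)}\le u$ for both $p$.

Normalize to $\Sigma u=1$ and take a limit point as $t\to1$. It satisfies $u\ge0$ and $uF^{(p)}\le u$. If $u_j=0$, then $u$ vanishes on all predecessors of $j$ in $C$, hence on all of $C$, which is impossible. So $u>0$, and a multiple of $u$ satisfies (d).

\textit{(d) implies (a).} A mode maps $(x_1,x_2)$ to one of
\[
(x_1,x_2),\quad(x_1,-x_1),\quad(-x_2,x_2),\quad(0,0).
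\]
So on a component $C$, a pattern $J$ does not expand the norm $\max_{i,p}|\delta_i^{(p)}|/u_i$. By (d), neither does the restriction of $F$ to $C$. The matrix $JF$ is block triangular with respect to the components, so $\rho(JF)\le1$. Apply \eqref{eq:sign} and Thm.~\ref{thm:exact}.

\textit{Convergence.} Following~\cite{difftry}, say that one vector dominates another if all its class-1 rates are at least as large and all its class-2 rates are at most as large. Each $J(d,w)$ has nonnegative diagonal and nonpositive off-diagonal entries. So for $P=2$, Lemma~\ref{lem:secant} shows that $T$ preserves this order.

The invariant box $[0,M]^{2N}$ has a greatest and a least element in this order. Their orbits are monotone, so both converge to the unique solution. Every other orbit enters the box after one step and is then squeezed between these two.
\end{proof}

\subsection{Sharp Thresholds for the Routing Matrix}

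Let $r(F)$ and $c(F)$ be the largest row sum and the largest column sum of $F$.

\begin{corollary}[Optimal forms of (C1)]\label{cor:sharp}
Let $P\ge2$.
\begin{enumerate}
\item If $r(F)\le1/2$, then $F$ is safe. Conversely, take any $\theta\in(1/2,1)$ and any network-wide budgets $k^{(1)},\dots,k^{(P)}$ that are not all equal. Then some two-node network with these budgets and $r(F)=\theta$ has at least three solutions.
\item If $c(F)\le1/(P-1)$, then $F$ is safe. This is false for every larger constant.
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{Row sums.} Eq.~\eqref{eq:pair} holds with $v=\one$ and $\beta=2r(F)$.

For the converse, assume $k^{(1)}\ne k^{(2)}$, and give all other classes zero arrivals and zero routing. For $p=1,2$, send class $p$ from either node to node $p$ with probability $\theta$, and let it leave otherwise. For $\sigma(j)=j$, all four entries of $F_\sigma$ equal $\theta$. So $\rho(F_\sigma)=2\theta>1$, and Thm.~\ref{thm:two} applies.

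\textit{Column sums.} A mode expands the $\ell_\infty$ norm by a factor of at most $P-1$, and $\|\delta F\|_\infty\le c(F)\|\delta\|_\infty$. So $c(F)\le1/(P-1)$ gives $\rho(JF)\le1$ for all patterns, and $F$ is safe.

For $P=2$, the network above has $c(F)=2\theta$, which proves sharpness. For $P\ge3$, take nodes $(q,\tau)$ with $q\in[P]$ and $\tau=\pm1$, and let $0<\eta<1/2$. From $(q,\tau)$, class $q$ moves to each $(q',-\tau)$ with $q'\ne q$ with probability $1/(P-1)$. Every other class returns to $(q,\tau)$ with probability $\eta$ and leaves otherwise. This network is open, and $c(F)=1/(P-1)+\eta$.

Let $q$ be marginal at $(q,\tau)$ and let all other classes be protected there. Put $\kappa=1/(1-\eta)\in(1,2)$. The matrix $A$ of \eqref{eq:inter} has entry $\kappa/(P-1)$ from $(q,\tau)$ to each $(q',-\tau)$ with $q'\ne q$, and zeros elsewhere. Its eigenvalues are $\pm\kappa$, once each, and $\pm\kappa/(P-1)$, each $P-1$ times. Hence
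\[
\det(I+A)=(1-\kappa^2)\Bigl(1-\frac{\kappa^2}{(P-1)^2}\Bigr)^{P-1}<0,
\]
and $F$ is not safe.
\end{proof}

\begin{remark}[Which budgets are always harmless]
Combine Cor.~\ref{cor:sharp} with the theorem of Antunes et al.\ quoted in Sec.~\ref{sec:related}. A network-wide budget vector gives a unique solution on every open network if and only if all its entries are equal.
\end{remark}

\subsection{Three or More Classes}

Unless $\mathrm{P}=\mathrm{NP}$, the efficient test of Thm.~\ref{thm:two} has no exact counterpart for three classes.

\begin{theorem}[Complexity of safety]\label{thm:hard}
For each fixed $P\ge3$, deciding whether a routing matrix with rational entries, encoded in binary, is safe is coNP-complete.
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:exact}, a pattern with negative determinant certifies that $F$ is not safe, so the problem is in coNP. For hardness we use the NP-complete \textsc{Partition} problem~\cite{gj}. Given positive integers $b_1,\dots,b_n$ with even sum $2h$, it asks whether $b(X):=\sum_{j\in X}b_j$ equals $h$ for some $X\subseteq[n]$.

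\textit{The network.} Put $\kappa=2+h^{-2}$. The nodes are two hubs $L,R$, and a pair $G_j,G'_j$ for each $j$. The nonzero routing probabilities are:
\begin{center}
\begin{tabular}{lll}
class 1 & class 2 & probability\\ \hline
$L\to G_j$ & $R\to G_j$ & $b_j/(2h)$\\
$G'_j\to R$ & $G'_j\to L$ & $1$\\
$R\to R$ & $L\to L$ & $1-1/\kappa$
\end{tabular}
\end{center}
In addition, class 3 moves from $G_j$ to $G'_j$ with probability $1$. Further classes have zero routing. The only cycles within a class are the two loops, so the network is open.

\textit{The determinants.} Fix a pattern. By the description following \eqref{eq:inter}, the nonzero entries of $A$ are exactly the following, where both nodes must be saturated:
\[
\begin{aligned}
A_{L,G_j}&=b_j/(2h)&&\text{if } m_L=1\in H_{G_j},\\
A_{R,G_j}&=b_j/(2h)&&\text{if } m_R=2\in H_{G_j},\\
A_{G_j,G'_j}&=1&&\text{if } m_{G_j}=3\in H_{G'_j},\\
A_{G'_j,R}&=\kappa&&\text{if } m_{G'_j}=1\in H_R,\\
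A_{G'_j,L}&=\kappa&&\text{if } m_{G'_j}=2\in H_L.
\end{aligned}
\]
So $A$ consists of three blocks $A_1,A_2,A_3$, leading from the hubs to the $G_j$, then to the $G'_j$, and back to the hubs. Put $Q=A_1A_2A_3$, a nonnegative $2\times2$ matrix. Block elimination gives
\[
\det(I+A)=(1+Q_{L,L})(1+Q_{R,R})-Q_{L,R}Q_{R,L}.
\]

\textit{If there is no partition.} Let $X$ and $Y$ be the sets of $j$ for which $G'_j$ is saturated with marginal class $1$ and $2$, respectively. Then $Q_{L,R}\le\kappa b(X)/(2h)$ and $Q_{R,L}\le\kappa b(Y)/(2h)$. The two sets are disjoint and $b(X)\ne h$, so $b(X)b(Y)\le h^2-1$. With $t=h^{-2}$,
\[
Q_{L,R}Q_{R,L}\le\Bigl(1+\frac t2\Bigr)^2(1-t)=1-\frac{3t^2+t^3}{4}<1 .
\]
All the determinants are positive, so $F$ is safe.

\textit{If $b(X)=h$.} Saturate every node as follows. Put $(m_L,H_L)=(1,\{2\})$ and $(m_R,H_R)=(2,\{1\})$. Let $p_j=1$ for $j\in X$, and $p_j=2$ otherwise. Put $(m_{G_j},H_{G_j})=(3,\{p_j\})$ and $(m_{G'_j},H_{G'_j})=(p_j,\{3\})$.

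Then $Q_{L,L}=Q_{R,R}=0$ and $Q_{L,R}=Q_{R,L}=\kappa/2>1$. The determinant is negative, so $F$ is not safe.
\end{proof}

\section{A Two-Service Network with Three Solutions}\label{sec:example}

We now give a counterexample with the budgets $(k^{(1)},k^{(2)})=(5,1)$ used in the deployment of~\cite{difftry}. Its verification does not depend on Sec.~\ref{sec:network}.

\subsection{Setup}

Class 1 enters service 1 at rate $1000$, and class 2 enters service 2 at rate $1000$. There are no other arrivals. The capacities and the nonzero routing probabilities are
\[
\mu_1=1325,\quad\mu_2=8900,\quad
f^{(1)}_{1,2}=f^{(1)}_{2,2}=f^{(2)}_{2,1}=0.9 .
\]
Every row sum is at most $0.9$, so (C1) holds in its row-sum reading.

\subsection{The Solutions}

Let $y=\bar s_1^{\,2}$ and $z=\bar s_2^{\,2}$ be the class-2 loss probabilities at the two services. The class-1 loss probabilities are then $y^3$ and $z^3$.

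Given $z\in[0,1]$, service 1 receives the rates $(1000,\,900(1-z))$. These determine a continuous function $y(z)$. For $z\le1/20$ service 1 is overloaded, and $y(z)$ solves
\begin{equation}\label{eq:ex}
1000(1-y^3)+900(1-z)(1-y)=1325 .
\end{equation}
The class-1 input $x$ of service 2 satisfies $x=900(1-y^3)+0.9(1-z^3)x$. So the total output of service 2 is
\[
O(z)=9000\bigl(1-y(z)^3\bigr)\frac{1-z^3}{1+9z^3}+1000(1-z).
\]
The value $z=0$ gives a solution if $O(0)\le8900$, and $z\in(0,1)$ gives one if $O(z)=8900$. We evaluate $O$ at three points.
\begin{itemize}
\item At $z=0$, Eq.~\eqref{eq:ex} gives $y=1/2$, so $O(0)=8875$.
\item At $z=1/20$, the left side of \eqref{eq:ex} decreases in $y$ and is below $1324.7$ at $y=0.486$. So $y<0.486$ and $1-y^3>0.885$. Also $(1-z^3)/(1+9z^3)\ge1-10z^3=0.99875$. Hence
\[
O(1/20)>9000\cdot0.885\cdot0.99875+950>8905 .
\]
\item At $z=1$, we have $O(1)=0$.
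\end{itemize}
Thus $z=0$ gives a solution. The intermediate value theorem gives a second with $0<z<1/20$, and a third with $1/20<z<1$.

In the first solution, service 2 is below capacity and rejects nothing. In the third, under the same external load, it rejects a fraction $\sqrt z>0.22$ of all attempts. The overload sustains itself: class-2 losses at service 2 free capacity at service 1, which admits more class-1 jobs, and each of these visits service 2 several times.

\section{Conclusions}\label{sec:conclusion}

We characterized the routing matrices for which the fluid \textit{DiffTry} equations have a unique solution under all arrival rates, capacities and per-node budgets. The test is a linear program for two classes and is coNP-complete for three or more. Class-independent routing passes it for any number of classes, and the exact row-sum and column-sum thresholds are $1/2$ and $1/(P-1)$. Every network-wide choice of unequal budgets produces several solutions on some network of two services.

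The criterion concerns all parameter values at once, so an unsafe routing matrix may still give a unique solution at a particular load. For $P\ge3$ and one prescribed budget vector, the criterion is sufficient, and finding the exact condition in that setting remains open.

\end{document}
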